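# AN ADAPTIVE CONTROLLER THAT NEEDS ONLY THE SIGN OF THE OUTPUT, EVEN WHEN SOME SIGNS ARE WRONG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-input single-output linear plants with unit delay. The controller sees only the sign of the output, and an adversary may reverse a fraction $f<1/2$ of the signs in every time interval, up to an additive constant. For disturbance-free plants we determine the best exponential rate that feedback can guarantee. One controller, which knows $f$ but not the order or the coefficients of the plant, attains this rate for all such plants. For almost every plant, exponential regulation can be guaranteed exactly when the product of the moduli of the unstable poles is less than $2f^f(1-f)^{1-f}$. The limit can be smaller when two poles have a root of unity as their ratio, and our formula covers this case too. Bounded disturbances can be tolerated when the plant lies in a known compact set and the relevant bounds are known.

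**Key words.** Adaptive Control, Learning Theory, Binary Sensors, Data-Rate Theorem

**AMS(MOS) subject classifications.** 93C40, 93D21, 68Q32

## 1. Introduction.

Kumar [9] carried learning from experts [3, 10] into adaptive control. He assigned a confidence to each candidate model and updated it multiplicatively. His analysis compares an upper bound on the total confidence with a lower bound on the confidence held near the truth.

The original learning algorithms have two properties that are not used in [9]. They need only a binary outcome, and they tolerate mistakes placed by an adversary. We ask how far adaptive control can inherit both. Can an unknown unstable plant be regulated from the sign of its output, when some of the signs are false?

For disturbance-free plants with unit delay, Theorem 1 gives the exact answer. Each plant has an explicit rate $\rho^*$ that no controller can improve, even with full knowledge of the plant. A single controller, given only the error fraction $f$, attains $\rho^*$ for every plant. No minimum phase condition is needed. Theorem 2 treats bounded disturbances under additional prior bounds.

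The closest earlier results are the data-rate theorems of Nair and Evans [14] and Tatikonda and Mitter [19], and their noisy-channel versions [13]. They assume a known plant and an encoder designed for it, which can report on the unstable modes separately. A sign sensor reports only on their sum. Kostina *et al.* [8] show that one bit suffices for a known first-order plant with gain below two, even with unbounded noise. Their encoder sends magnitude tests as well as signs. Sukhavasi and Hassibi [18] study filtering from the signs of innovations, and point out the lack of provable guarantees for partially observed states. Identification and adaptive tracking with binary sensors under random noise are treated in [20, 21]. An effect of roots of unity, similar to the one found here, is known for Kalman filtering with lost packets [15].

Several ideas in the proof are borrowed. Querying a weighted median goes back to Horstein [7], and the counting bound for searching with lies to [1, 16]. The use of many scales at once appears in contextual search [11]. Describing a hypothesis by a few past observations is sample compression [4]. Zooming is from [2], and switching through a list of controllers is from [5, 12]. The main new step is Lemma 3, in which experts pay only for tracking the part of the state that recent thresholds have not revealed.

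## 2. System Description.

Consider the plant
$$y(t)=\sum_{i=1}^p a_iy(t-i)+\sum_{i=1}^p b_iu(t-i),\qquad b_1\neq0 .$$
The condition $b_1\ne0$ (unit delay) is part of the word "plant" throughout. We use the observable realization, with a disturbance $w$ added,
$$x(t+1)=Fx(t)+Gu(t)+w(t),\qquad y(t)=Hx(t).$$
Here $F$ has first column $(a_1,\dots,a_p)^T$, ones on the superdiagonal and zeros elsewhere. Also $G=(b_1,\dots,b_p)^T$, $H=(1,0,\dots,0)$, and $x(0)\in\mathbb R^p$ is arbitrary. The sensor reports
$$s(t)=\pm\operatorname{sgn}\big(y(t)+v(t)\big),$$
where $\operatorname{sgn}0=1$ and $v$ is a sensor disturbance. A time at which the minus sign is used is an *error*.

Fix $f\in[0,1/2)$. The errors are *$B$-admissible* if every interval $I$ of times contains at most $f|I|+B$ of them. They are *admissible* if this holds for some finite $B$. Their placement is otherwise unrestricted. A *controller* is any rule giving $u(t)$ as a function of $s(0),\dots,s(t)$.

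We now define the optimal rate. Let $\lambda_1,\dots,\lambda_p$ be the poles, i.e., the eigenvalues of $F$. Let $\rho_0$ be the largest modulus of a pole that is also a zero of $b_1z^{p-1}+\dots+b_p$, with $\rho_0=0$ if there is none. These are the uncontrollable poles. Let $m$ be the least positive integer such that $(\lambda_i/\lambda_j)^m=1$ whenever a ratio $\lambda_i/\lambda_j$ of nonzero poles is a root of unity. Almost every plant has $m=1$.

For $\omega>0$, let $E_\omega$ be the real spectral subspace of $F$ for the poles of modulus $\omega$. For a set $S$ of residues modulo $m$, put
$$V_S:=\Big\{x\in\bigoplus_{\omega>0}E_\omega:\ HF^tx=0\text{ for all }t\ge0\text{ with }t\bmod m\notin S\Big\}.$$
These states are visible only at the times in $S$. The space $V_S$ is invariant under $F^m$, so it is the direct sum of the spaces $V_S\cap E_\omega$. Define
$$h_S(\rho):=\sum_{\omega>\rho}\dim(V_S\cap E_\omega)\ln\frac{\omega}{\rho},\qquad
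C(\alpha):=\alpha\Big[\ln2-\operatorname{Ent}\big(\min\{f/\alpha,1/2\}\big)\Big],$$
where $\operatorname{Ent}(q)=-q\ln q-(1-q)\ln(1-q)$. Finally, set
$$\rho^*:=\inf\big\{\rho>\rho_0:\ h_S(\rho)\le C(|S|/m)\text{ for every nonempty }S\big\}.\tag{2.1}$$

**Theorem 1.** *Let $w=0$ and $v=0$.*

*(i) There is a controller, depending only on $f$, such that for every plant of every order, every initial state and all admissible errors,*
$$\limsup_{t\to\infty}\|x(t)\|^{1/t}\le\rho^*.$$

*(ii) For every plant, every controller and every $\rho\in(0,\rho^*)$, there are an initial state and admissible errors for which $\limsup_t\|x(t)\|^{1/t}\ge\rho$.*

By observability and $b_1\neq0$, the sequence $|y(t)|+|u(t)|$ has the same exponential rate as $\|x(t)\|$. Thus some decay rate below one can be guaranteed if and only if $\rho^*<1$.

**Corollary.** *If $m=1$ or $f=0$, then*
$$\rho^*=\inf\Big\{\rho>\rho_0:\ \prod_{i=1}^p\max\{1,|\lambda_i|/\rho\}\le2f^f(1-f)^{1-f}\Big\},$$
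*where $0^0=1$. In particular, $\rho^*<1$ exactly when $\rho_0<1$ and $\prod_i\max\{1,|\lambda_i|\}<2f^f(1-f)^{1-f}$. In these two cases, Theorem 1(ii) remains true if the sign is replaced by any bit computed from the whole history of the loop, including the state.*

So in these cases neither a model nor an encoder would improve the rate.

**Example 1.** Let $f=0$. One controller regulates, from signs alone, every stabilizable plant whose unstable poles have a product of modulus less than two. □

**Example 2.** Consider $y(t)=a_1y(t-1)+ay(t-2)+u(t-1)$ with $a>1$. For small $a_1\ne0$ we have $m=1$, and $\rho^*<1$ exactly when $\ln a<\ln2-\operatorname{Ent}(f)$. For $a_1=0$ we have $m=2$, and $V_{\{0\}}$ and $V_{\{1\}}$ are lines. The condition becomes
$$\ln a<\ln2-\operatorname{Ent}(\min\{2f,1/2\}).$$
It fails for every $a>1$ once $f\ge1/4$, because the adversary can spend all its errors at even times. □

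**Theorem 2.** *Let $B$ be given, and let $\Theta$ be a compact set of plants of order $p$, each with $\rho^*<1$. There are $c<\infty$ and $\rho<1$ with the following property. For any $R>0$ and $W\ge0$, there is one controller for which*
$$\|x(t)\|+|u(t)|\le c(\rho^tR+W),\qquad t\ge0,$$
*whenever the plant is in $\Theta$, $\|x(0)\|\le R$, the errors are $B$-admissible, and $\|w(t)\|,|v(t)|\le W$ for all $t$.*

## 3. The Adaptive Controller.

A *plan* of length $N$ is a table giving each of $u(0),\dots,u(N-1)$ as a function of the signs $s(1),s(2),\dots$ seen so far. Running it *at scale $n$* means multiplying its inputs by $n>0$. Any guarantee for a plan remains valid when states, inputs and disturbances are all multiplied by $n$.

We describe a weighted vote, from which we will build a good plan for a given plant. We then describe a test that checks a plan without knowing the plant, and a supervisor that chooses among plans.

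***The weighted vote.*** Fix a plant, a number $B$, and a number $\rho>\rho^*$ that is not the modulus of a pole. Let $P$ be the spectral projection onto $U:=\bigoplus_{\omega>\rho}E_\omega$, and put $U_S:=V_S\cap U$. Call $S$ *active* if $U_S\ne0$. By observability the empty set is not active.

Let $S$ be active and $\alpha=|S|/m$. The function $h_S$ is strictly decreasing where it is positive, so
$$0<h_S(\rho)<C(\alpha),\qquad\text{and hence}\qquad\alpha>2f.\tag{3.1}$$
The supremum of $(\alpha-f)\ln(1+\beta)+f\ln(1-\beta)$ over $0<\beta<1$ is $C(\alpha)$. We can therefore choose $\delta_0>0$ and, for each active $S$, a *stake* $\beta_S\in(0,1)$ such that
$$(\alpha-f)\ln(1+\beta_S)+f\ln(1-\beta_S)-h_S(\rho)\ge\delta_0.\tag{3.2}$$
For inactive $S$, put $\beta_S=0$.

Suppose $U\ne0$ and $\|x(0)\|\le1$. Put $A:=\rho^{-1}F|_U$, $\Gamma:=\max\{2,\|A\|\}$ and $z(t):=A^tPx(0)$. Since $HG=b_1\neq0$, we can choose $u(t-1)$ so that the inputs contribute exactly $-\rho^t\tau(t)$ to $y(t)$. Here the *threshold* $\tau(t)$ may be any function of $s(1),\dots,s(t-1)$. Then
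$$y(t)+v(t)=\rho^t\big(e(t)+\eta(t)\big),\qquad e(t):=Hz(t)-\tau(t),\tag{3.3}$$
where $\eta$ collects the effects of $(I-P)x(0)$ and of the disturbances.

Let $\ell$ be a large multiple of $m$. Round $k$, for $k=0,\dots,M-1$, consists of the times $k\ell+1,\dots,k\ell+\ell$. Write $\|z\|_\ell:=\max_{0\le i\le\ell}\|A^iz\|$. Choose finite sets $\mathcal N\subset U$ and $\mathcal N_S\subset U_S$ that come within $1/2$, in this norm, of every point of the Euclidean unit balls of $U$ and $U_S$ respectively. On $E_\omega$, with $\omega>\rho$, we have $\|A^i\|=O(\ell^p(\omega/\rho)^\ell)$ for $0\le i\le\ell$. Taking a grid in each summand therefore gives
$$\ln|\mathcal N|=O(\ell),\qquad\ln|\mathcal N_S|\le\ell h_S(\rho)+O(\ln\ell).\tag{3.4}$$

For each set $Q$ of at most $p$ times from the (at most) $\ell$ rounds just before round $k$, let $g(Q)\in U$ be the minimum-norm least-squares solution of
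$$HA^{t-k\ell}g=\tau(t),\qquad t\in Q.$$
These points are the *anchors* of round $k$. There are at most $L:=(\ell^2+1)^p$ sets $Q$. Let $\ker Q\subset U$ be the common kernel of the functionals on the left. Only finitely many sets of exponents $t-k\ell$ occur, so for some $K_\ell\ge1$,
$$\operatorname{dist}\big(z(k\ell),\,g(Q)+\ker Q\big)\le K_\ell\max_{t\in Q}|e(t)|.\tag{3.5}$$
(An empty maximum is zero.) Put $\varepsilon:=1/(2K_\ell\Gamma^\ell)$, $J:=\ell^2$, and $r_j:=(\varepsilon/3)^j$ for $1\le j\le J$.

An *expert* has a resolution $r\in\{r_1,\dots,r_J\}$, a center $\bar z\in U$, and a confidence $q$. Initially, for each $r$, we place experts at the points of a finite $r$-net of the ball of radius $\|P\|$ in $U$. Their confidences are equal and sum to one.

At the start of each round, every expert is replaced by children of the same resolution. Each child carries a point $\hat z$.

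- Half of the confidence is divided equally among *silent* children, one for each $\hat z\in\bar z+r\mathcal N$.
- The other half is divided equally among the pairs $(S,Q)$. The share of a pair is divided equally among children with $\hat z\in\bar z'+r\mathcal N_S$, where $\bar z'$ is the orthogonal projection of $\bar z$ onto $g(Q)+U_S$.

At time $t=k\ell+i$, a child of type $(S,Q)$ with $i\bmod m\in S$ casts the vote
$$\psi=\beta_S\operatorname{sat}\Big(\frac{HA^i\hat z-\tau(t)}{r}\Big),$$
where $\operatorname{sat}$ clips to $[-1,1]$. All other votes are zero. We choose $\tau(t)$ so that the vote is tied, and then update the confidences:
$$\sum q\psi=0,\qquad q\leftarrow q\,\big(1+s(t)\psi\big).\tag{3.6}$$
Such a threshold exists by the intermediate value theorem. At the end of the round, each child becomes an expert with center $A^\ell\hat z$.

***The test.*** The test has a length $\ell$, chosen independently of the round length, and a level $\mu>0$. Put $d:=\lfloor\frac12\log_2\ell\rfloor$, and mark off $\lfloor\ell/d\rfloor$ consecutive *windows* of length $d$ in $\{1,\dots,\ell\}$.

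A *pattern* is a sequence $\chi\in\{-1,0,1\}^\ell$ obtained from some plant of order $p\le\ell^{1/4}$ and some $x\in\mathbb R^p$ by
$$\chi_j=\operatorname{sgn}(HF^jx)\ \text{ if }|HF^jx|>1,\qquad\chi_j=0\ \text{ otherwise}.$$
For large $\ell$ there is a sequence $\sigma\in\{\pm1\}^\ell$ with the following property.

> (∗) For every pattern $\chi$ and each $\zeta\in\{\pm1\}$, there is a window in which $\zeta\sigma_j=-\chi_j$ wherever $\chi_j\ne0$.

To see this, we use Warren's bound in the form given in [6]: $k$ real polynomials of degree at most $D$ in $n\le k$ variables take at most $(8eDk/n)^n$ sign vectors in $\{-,0,+\}^k$. Apply it to the $2\ell$ polynomials $HF^jx\pm1$ in the variables $(a,x)$. It shows that there are at most $\exp(O(\ell^{1/4}\ln\ell))$ patterns. A uniformly random $\sigma$ fails for a given $(\chi,\zeta)$ with probability at most $(1-2^{-d})^{\lfloor\ell/d\rfloor}\le\exp(-\ell^{1/3})$. A union bound gives (∗).

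The test applies the inputs
$$u(j-1)=\mu\sigma_j\ell^j,\qquad j=1,\dots,\ell.$$
It is *passed* if, for some $\zeta\in\{\pm1\}$, every window contains at most $fd+\sqrt d$ times with $s(j)\ne\zeta\sigma_j$. For the finitely many $\ell$ that are too small for this construction, apply zero inputs and declare a pass.

***The supervisor.*** A *candidate* is a plan with rational inputs, together with a positive rational number, its promised rate. Enumerate all candidates. Let the $i$th have length $N_i$ and promised rate $\rho_i$. By inserting repetitions, we may assume that its length and the magnitudes of its inputs are at most $i$, and that $1/i\le\rho_i\le i$.

The supervisor works in stages $k=1,2,\dots$. It keeps a finite list of candidates, and a scale $n_k^i$ for every $i$, with $n_1^i=1$. Stage $k$ starts at time $t_k$ and lasts $k+\ell_k$ steps, where $t_1=0$ and $\ell_k:=\lceil\sqrt k\,\rceil$.

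1. If $k=j^4$ for an integer $j$, reset the list to $\{1,\dots,j\}$.
2. Select the listed candidate $i$ with the least promised rate, breaking ties by index. Put $n_k:=n_k^i$.
3. Run its plan $\lfloor k/N_i\rfloor$ times, at the scales $n_k,\rho_i^{N_i}n_k,\rho_i^{2N_i}n_k,\dots$. Complete $k$ steps with zero inputs.
4. Run the test of length $\ell_k$ at level $k\rho_i^kn_k$. If it fails, remove $i$ from the list, unless $i$ is the only member.
5. The stage ends with a *restart* if the test failed or $k+1$ is a fourth power. Put $\Lambda_k=\exp(k^{5/4})$ in that case, and $\Lambda_k=\exp(k^{3/4})$ otherwise. For every index $i'$, set
$$n^{i'}_{k+1}=\Lambda_k\,\rho_{i'}^{\,k+\ell_k}\max\{n^{i'}_k,n_k\}.\tag{3.7}$$

This controller depends only on $f$.

## 4. The Analysis.

In Lemmas 1, 2, 3 and 5, the plant, $B$, $\rho$ and $P$ are as in the weighted vote. We begin with two facts about free responses.

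**Lemma 1.** *There is an integer $Z$, depending only on $p$, with the following property. Let $x\in\bigoplus_{\omega>0}E_\omega$. If $HF^tx$ vanishes at more than $Z$ integers $t$ in one residue class modulo $m$, then it vanishes on the whole class.*

*Proof.* Negative powers are defined because $F$ is invertible on this space. We use Schmidt's theorem [17]: a complex linear recurrence sequence that is not identically zero, and in which no ratio of distinct characteristic roots is a root of unity, has a number of zeros bounded in terms of its order alone. The sequence $k\mapsto HF^{j+mk}x$ has order at most $p$, and its roots are among the $\lambda_i^m$. If $(\lambda_i/\lambda_{i'})^m$ is a root of unity, it equals one by the choice of $m$. So the theorem applies. □

**Lemma 2.** *There is $\delta>0$ such that, for every sufficiently large $\ell_0$, there is $\kappa>0$ with the following property. If $\|Px\|\ge\|x\|/2$, then $|HF^tx|\ge\kappa\|x\|$ for at least $(2f+\delta)\ell_0$ of the times $t=1,\dots,\ell_0$. The same constants serve all plants in a neighborhood of the given one, each with its own spectral projection for the poles of modulus greater than $\rho$.*

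*Proof.* If $U=0$, only $x=0$ qualifies. Otherwise, by (3.1), choose $\delta>0$ with $2f+\delta<|S|/m$ for every active $S$.

Let $\mathcal T\subset\{1,\dots,\ell_0\}$ have more than $(1-2f-\delta)\ell_0$ elements. Let $S$ consist of the residues that occur at most $Z+p$ times in $\mathcal T$. Then
$$|\mathcal T|\le(m-|S|)(\ell_0/m+1)+m(Z+p),$$
so $S$ is inactive when $\ell_0$ is large.

Suppose $HF^tx=0$ on $\mathcal T$. The nilpotent component of $x$ contributes nothing for $t\ge p$. By Lemma 1, the remaining component lies in $V_S$. Hence $Px\in U_S=0$. By linear algebra,
$$\|Px\|\le K\max_{t\in\mathcal T}|HF^tx|\quad\text{for all }x,$$
with one $K$ for the finitely many sets $\mathcal T$. Consequently, the set of times with $|HF^tx|<\|Px\|/K$ has at most $(1-2f-\delta)\ell_0$ elements.

The projection $P$ and the rows $HF^t$, $t\le\ell_0$, vary continuously near the given plant. So $\kappa=1/(4K)$ works in a neighborhood. □

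The next lemma is the comparison of confidences. Each time the thresholds stay away from the true response, some expert near the truth gains confidence. This cannot continue for long.

**Lemma 3.** *Let $0<\gamma<1/4$. There is a round length $\ell$ such that, for every $t_0$ and all sufficiently large $M$, the following holds. Suppose $\|x(0)\|\le1$, the errors are $B$-admissible, and $|\eta(t)|\le r_J$ for $t_0\le t\le M\ell$. Then, in all but $\gamma M$ rounds $k$, the point $z(k\ell)$ is within distance one of an anchor of round $k$.*

*Proof.* By (3.6), the total confidence is always one. We bound from below the confidence along one line of descendants. Constants in $O(\cdot)$ do not depend on $\ell$ or $M$. The letter $c$ denotes constants that may depend on $\ell$ and $t_0$, but not on $M$.

*Choice of a resolution.* The intervals $(\varepsilon r_j,3r_j]$ are disjoint. Hence for some $r=r_j$, at most $M\ell/J=M/\ell$ times have $|e(t)|\in(\varepsilon r,3r]$. Call $t$ *close* if $|e(t)|\le\varepsilon r$. Let $S_k$ be the set of residues having at most $Z$ close times in the $\ell$ rounds before round $k$.

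Call round $k$ *exceptional* if any of the following holds:

- (a) it contains a time with $|e(t)|\in(\varepsilon r,3r]$;
- (b) it contains a time before $t_0$;
- (c) some residue in $S_k$ has more than $Z$ close times in round $k$.

A residue that causes (c) is absent from $S_{k+1},\dots,S_{k+\ell}$. So (c) occurs at most $m(M/\ell+1)$ times, and there are at most $O(M/\ell)+c$ exceptional rounds.

*Choice of descendants.* Start from an expert of resolution $r$ within distance $r$ of $z(0)$. Suppose the expert reached at the start of round $k$ has $\|\bar z-z(k\ell)\|\le r$. We choose a child with
$$\|\hat z-z(k\ell)\|_\ell\le r.\tag{4.1}$$
This restores the same hypothesis for the next round.

In an exceptional round, we take a silent child satisfying (4.1). By (3.4), the logarithm of the confidence falls by $O(\ell)$.

In any other round, put $S=S_k$. Among the close times of the preceding $\ell$ rounds, choose a maximal set $Q$ whose functionals $HA^{t-k\ell}$ are linearly independent. Then $|Q|\le p$. A vector in $\ker Q$ is annihilated by the functionals of all those close times. Each residue outside $S$ has more than $Z$ of them, so Lemma 1 gives $\ker Q\subset U_S$.

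Let $z'$ be the orthogonal projection of $z(k\ell)$ onto $g(Q)+U_S$. By (3.5),
$$\|z'-z(k\ell)\|\le K_\ell\varepsilon r=\tfrac12\Gamma^{-\ell}r.\tag{4.2}$$
Projection does not increase distances, so $\|z'-\bar z'\|\le r$. Some child of type $(S,Q)$ therefore has $\|\hat z-z'\|_\ell\le r/2$. Together with (4.2), this gives (4.1). By (3.4), passing to this child lowers the logarithm of the confidence by at most
$$\ln\big(2^{m+1}L|\mathcal N_S|\big)\le\ell h_S(\rho)+O(\ln\ell).\tag{4.3}$$

*The gain from voting.* If $S$ is inactive, then $h_S(\rho)=0$ and all votes of the child are zero. The loss is $O(\ln\ell)$. Moreover $z'=g(Q)$, so by (4.2) the point $z(k\ell)$ is within distance one of an anchor.

If $S$ is active, the child votes at $\alpha\ell$ times, where $\alpha=|S|/m$. At most $mZ$ of them are close, and at the others $|e(t)|>3r$. At those other times, (4.1) gives $\psi=\beta_S\operatorname{sgn}e(t)$, and (3.3) shows that $\operatorname{sgn}e(t)$ is the correct sensor reading. Thus the factor in (3.6) equals $1+\beta_S$ at all but at most $f\ell+B+mZ$ voting times. It is always at least $1-\beta_S$. By (3.2) and (4.3), the net gain in the round is at least $\delta_0\ell-O(\ln\ell)$.

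Let $M_1$ be the number of nonexceptional rounds in which $S_k$ is active. The final confidence is at most one, so
$$0\ge-c+\delta_0\ell M_1-O(M\ln\ell)-O(\ell)\,O(M/\ell).$$
Hence $M_1$ and the number of exceptional rounds total at most $O(M\ln\ell/\ell)+c$. This is below $\gamma M$ if we take first $\ell$ and then $M$ large. □

**Lemma 4.** *Fix a plant, $B$, and $\rho'>\rho^*$. There are arbitrarily large $N$ for which some plan of length $N$ with rational inputs, and some $\nu>0$, guarantee*
$$\|x(N)\|\le(\rho')^N$$
*whenever $\|x(0)\|\le1$, the errors are $B$-admissible, and $\|w(t)\|,|v(t)|\le\nu$.*

*Proof.* Choose $\rho\in(\rho^*,\rho')$ that is not the modulus of a pole. If $U=0$, zero inputs suffice. Otherwise choose $\gamma\in(0,1/4)$ with $\rho\Gamma^{2\gamma}<\rho'$, and take $\ell$ from Lemma 3.

The contribution of $(I-P)x(0)$ to $\eta$ tends to zero, uniformly for $\|x(0)\|\le1$. Choose $t_0$ so that it is at most $r_J/2$ from $t_0$ on. We will choose $\nu$ last, so small that $|\eta(t)|\le r_J\le1$ for $t_0\le t\le N$. Run the vote for $M$ rounds, with $M$ large and $M\ell\ge t_0$. Below, "constant" means independent of $M$.

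*A short list.* Call an initial point in $U$ *plausible* if its trajectory under $A$ is within distance one of an anchor at the start of all but $\gamma M$ rounds. This depends only on the thresholds used. By Lemma 3, $z(0)$ is plausible.

A plausible trajectory is near an anchor in at least half of the last $\lceil2\gamma M\rceil$ rounds. Given $2L+1$ of them, more than $L$ are near anchors in one of these rounds, so two are near the same anchor. At time $M\ell$ these two are at most
$$R_0:=2\Gamma^{\ell\lceil2\gamma M\rceil}$$
apart. Take a maximal set of plausible endpoints with mutual distances exceeding $R_0$. It has at most $2L$ points, and one of the balls of radius $R_0$ around them contains $z(M\ell)$.

*Shortening the list.* Take $\ell_0$ in Lemma 2 with $\delta\ell_0>2B$. There is then $\kappa'>0$ such that every $z\in U$ has $|HA^iz|\ge\kappa'\|z\|$ for more than $2(f\ell_0+B)$ of the indices $i=1,\dots,\ell_0$.

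Suppose the current balls have radius $R\ge1$, and let $z_1,z_2$ be two of their centers. For the next $\ell_0$ steps, use the thresholds $HA^i(z_1+z_2)/2$. There are two cases.

- If $\kappa'\|z_1-z_2\|\le2(\Gamma^{\ell_0}+1)R$, discard $z_2$. Enlarge $R$ by a constant factor so that the first ball contains the old second ball.
- Otherwise, there are more than $2(f\ell_0+B)$ known times at which every point of the first ball gives one sign and every point of the second gives the opposite sign, even allowing for $\eta$. One of the two balls is contradicted at more than $f\ell_0+B$ of these times. It cannot contain the true point, and we discard it.

In either case, advance the remaining centers by $A^{\ell_0}$ and multiply the radius by $\Gamma^{\ell_0}$. Repeat this $2L$ times, using zero thresholds once only one center remains. At time $T=M\ell+2L\ell_0$ we have a point $z^\sharp\in U$ with $\|z(T)-z^\sharp\|\le cR_0$.

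*Control.* Add $\rho^Tz^\sharp$ to the part of $x(T)$ due to the inputs. This vector is known. It lies in the controllable subspace, which contains $U$ because $\rho>\rho_0$. Apply $p$ inputs that would steer it to zero. With $N=T+p$, and apart from the direct effect of $w$,
$$\|x(N)\|\le c\rho^N\Gamma^{2\gamma N}\le\tfrac12(\rho')^N$$
for large $M$. On sign histories that cannot occur, define the inputs arbitrarily.

Now choose $\nu$ so small that the bound on $\eta$ holds and the direct effect of $w$ is at most $\frac12(\rho')^N$. A small change in the inputs acts as a small change in $w$. After halving $\nu$, we may therefore make the inputs rational. □

**Lemma 5.** *For all sufficiently large test lengths $\ell$, the following holds for all plants in a fixed neighborhood of the given one. Suppose the test starts at time $0$, the errors are $B$-admissible, and $\|w(t)\|,|v(t)|\le\mu$.*

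*(i) If $\|x(0)\|\le\mu$, then the test is passed and $\|x(\ell)\|\le\ell^{2\ell}\mu$.*

*(ii) If the test is passed, then $\|x(\ell)\|\le\ell^{2\ell}\max\{\mu,\|(I-P)x(0)\|\}$.*

*Proof.* Fix $\delta,\ell_0,\kappa$ and a bounded neighborhood as in Lemma 2, on which $|b_1|$ is bounded away from zero. Let $K$ bound $\|F\|+\|G\|+2$ there.

(i) For $\ell\ge K^2$, induction gives $\|x(j)\|\le K\ell^j\mu$. Thus, for large $\ell$,
$$|y(j)+v(j)-b_1\mu\sigma_j\ell^j|\le(K^2\ell^{j-1}+2)\mu<|b_1|\ell^j\mu .$$
With $\zeta=\operatorname{sgn}b_1$, every disagreement is an error. Each window has at most $fd+B\le fd+\sqrt d$ of them.

(ii) Let $\mu'$ be the maximum in the statement, and put $D=\ell^{\ell+1}\mu'$. The same induction gives
$$\|x(j)-F^jx(0)\|+|v(j)|\le D,\qquad 0\le j\le\ell.$$
Let $\chi$ be the pattern of $x(0)/D$. Wherever $\chi_j\ne0$, it is the correct sensor reading.

Suppose $\|x(\ell)\|>\ell^{2\ell}\mu'$. Then, for $0\le j\le\ell$ and large $\ell$,
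$$\|F^jx(0)\|\ge K^{-\ell}(\ell^{2\ell}\mu'-D)>\max\{2K^\ell\mu',D/\kappa\}.$$
Since $\|(I-P)F^jx(0)\|\le K^\ell\mu'$, Lemma 2 applies to every $F^jx(0)$. So $\chi$ has at least $(2f+\delta)(d-\ell_0)$ nonzero entries in each window. For either $\zeta$, the window supplied by (∗) then has at least
$$(2f+\delta)(d-\ell_0)-fd-B>fd+\sqrt d$$
disagreements. The test fails. □

***Proof of Theorem 1(i).*** Fix the plant, the initial state and a $B$-admissible error sequence. Fix a rational $\rho>\rho^*$ that is not the modulus of a pole. By Lemma 4, some candidate $i^*$ promises the rate $\rho$ and keeps its promise. Write $n_k^*$ for its scale, and put $\bar n_k=\max\{n_k^*,n_k\}$. Constants may depend on everything just fixed.

The inputs in stage $k$ are at most $e^{O(k\ln k)}n_k$ in magnitude. By (3.7), $n_k^*\ge\rho^{t_k-t_j}n_j$ for $j<k$. Since $\|F^t(I-P)\|\le c\rho^t$, summing the effects of $x(0)$ and of all inputs gives
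$$\|(I-P)x(t)\|\le e^{O(k\ln k)}\bar n_k\quad\text{throughout stage }k.\tag{4.4}$$

Put $X_k:=\|x(t_k)\|/n_k^*$, and let $k$ be large. If the test of stage $k$ is passed, then Lemma 5(ii), (4.4) and (3.7) give
$$X_{k+1}\le e^{O(k\ln k)}.$$
If stage $k$ ends with a restart, the crude bound $\|x(t_{k+1})\|\le e^{O(k\ln k)}\max\{\|x(t_k)\|,n_k\}$ gives
$$X_{k+1}\le e^{O(k\ln k)-k^{5/4}}\max\{X_k,1\}.\tag{4.5}$$
At least one of these two bounds applies to every large $k$. Therefore $X_k\le e^{O(k\ln k)}$. Using (4.5) again, $X_{k+1}\le1$ after every sufficiently late restart.

Suppose $i^*$ is selected in a late stage $k$ with $X_k\le1$. After $k$ steps, the state has norm at most $c\rho^kn_k^*\le k\rho^kn_k^*$. By Lemma 5(i), the test is passed and
$$\|x(t_{k+1})\|\le\ell_k^{2\ell_k}k\rho^kn_k^*\le n^*_{k+1}.$$
So $X_{k+1}\le1$. Every reset of the list and every change of candidate follows a restart. Hence, from some reset on, $i^*$ never fails a test and is always on the list.

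From then on, the selected candidate promises a rate of at most $\rho$. The scales (3.7) are monotone in the promised rate, so $n_k\le n_k^*$, and
$$n^*_{k+1}=\Lambda_k\rho^{t_{k+1}-t_k}n_k^* .$$
Also, for large $j$, at most $j$ restarts occur in the stages $j^4,\dots,(j+1)^4-1$. So the first $k$ stages contain $O(k^{1/2})$ restarts, and
$$\ln n_k^*=t_k\ln\rho+O(k^{7/4}).$$
Throughout stage $k$ we have $\|x(t)\|\le e^{O(k\ln k)}n_k^*$, and $t_k\sim k^2/2$. Therefore $\limsup_t\|x(t)\|^{1/t}\le\rho$. Let $\rho\downarrow\rho^*$. □

***Proof of Theorem 1(ii).*** If $\rho\le\rho_0$, take an initial state that excites an uncontrollable mode of modulus $\rho_0$.

Otherwise, by (2.1), some $S$ has $h_S(\rho)>C(\alpha)$, where $\alpha=|S|/m$. Draw $x(0)$ uniformly from the unit ball of the nonzero space $V=\bigoplus_{\omega>\rho}(V_S\cap E_\omega)$. Divide time into blocks of length $N$, a multiple of $m$. Independently in each block, place errors at a uniformly chosen set of $k=\lfloor N\min\{f,\alpha/2\}\rfloor$ of the $\alpha N$ times with residue in $S$. These errors are $2fN$-admissible.

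At a time with residue outside $S$, the reading is determined by the earlier readings. So at most $2^{\alpha Nj}$ sign histories are possible over $j$ blocks. Given $x(0)$, a history determines the errors, and thus has probability at most $\binom{\alpha N}{k}^{-j}$.

A history also determines the inputs. For fixed inputs, the points $x(0)$ with $\|x(jN)\|\le\rho^{jN}$ occupy a fraction at most $e^{-jNh_S(\rho)}$ of the unit ball, by the determinant of $F^{jN}$ on $V$. Hence
$$\Pr\big(\|x(jN)\|\le\rho^{jN}\big)\le\Big[2^{\alpha N}\binom{\alpha N}{k}^{-1}e^{-Nh_S(\rho)}\Big]^j .$$
By Stirling's formula, the bracket is $\exp\big(N[C(\alpha)-h_S(\rho)+o(1)]\big)$. Fix $N$ so that it is less than one. By the Borel–Cantelli lemma, almost surely $\|x(jN)\|>\rho^{jN}$ for all large $j$. □

***Proof of the Corollary.*** For the full set of residues, the inequality in (2.1) is the one in the Corollary. If $m=1$, there is no other nonempty $S$.

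Now let $f=0$, so that $C(\alpha)=\alpha\ln2$. Put $k=\dim E_\omega$. By observability, any $k$ consecutive outputs determine a state in $E_\omega$. Averaging over $m$ shifts, some $k$ consecutive times include at most $k|S|/m$ with residue in $S$. Hence $\dim(V_S\cap E_\omega)\le k|S|/m$. The inequality for the full set therefore implies all the others.

The criterion for $\rho^*<1$ follows because $2f^f(1-f)^{1-f}>1$, while the product is continuous in $\rho$ and strictly decreasing where it exceeds one. Finally, when $S$ is the full set, the proof of Theorem 1(ii) does not use how the bit is computed. □

***Proof of Theorem 2.*** For each plant in $\Theta$, choose a number in $(\rho^*,1)$ that is not the modulus of a pole, and use it to define $P$ near that plant. A finite subcover gives one test length $\ell$ and one $\bar\rho<1$ with the following property: every plant in $\Theta$ has a projection $P$ for which Lemma 5 holds and $\|F^t(I-P)\|\le c\bar\rho^{\,t}$. Here and below, constants are uniform on $\Theta$.

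Put $\mu_0=\ell^{-2\ell}/2$. By Lemma 4, each plant has a plan taking the unit ball into the ball of radius $\mu_0$, despite small disturbances. Signals are bounded during a plan, so a small change of coefficients acts as a small disturbance. Each such plan therefore serves a neighborhood. Finitely many plans, numbered $1,\dots,I_0$, serve all of $\Theta$, with a common disturbance tolerance $\nu\le\mu_0$.

Choose $\xi\in(\max\{\bar\rho,1/2\},1)$. Start with plan 1 and the scale $n=\max\{R,W/\nu\}$. A *block* consists of the current plan at scale $n$, followed by the test at level $\mu_0n$. After a pass, replace $n$ by $\max\{\xi n,W/\nu\}$. After a failure, replace $n$ by $\Lambda n$ and move cyclically to the next plan. The constant $\Lambda\ge1$ is chosen below.

The scale never decays faster than $\xi^t$, and $\xi>\bar\rho$. Hence $\|(I-P)x(t)\|\le cn$ at all times, with $c$ independent of $\Lambda$. By Lemma 5(ii), a block that follows a pass begins with $\|x\|\le c_1n$, for some $c_1\ge1$. During a block that begins this way, $\|x\|+|u|\le c_2n$. Neither constant depends on $\Lambda$, so we may take $\Lambda=c_2$. By induction, every block begins with $\|x\|\le c_1n$, and every newly selected plan begins with $\|x\|\le n$.

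Once a plan that serves the true plant is selected, Lemma 5(i) shows that each of its blocks ends with a pass and with $\|x\|\le n/2$. So there are fewer than $I_0$ failures. After $j$ blocks,
$$n\le\Lambda^{I_0}\max\{\xi^{\,j-I_0}R,\ W/\nu\}.$$
The blocks have bounded length, and the theorem follows. □

## 5. Concluding Remarks.

For disturbance-free plants with unit delay, ignorance of the plant costs nothing in the exponential rate attainable from unreliable signs. When $m=1$ or $f=0$, the absence of an encoder costs nothing either. These are statements about what feedback can achieve. The supervisor searches exhaustively, and we claim no useful bound on its transients or its computation.

The unit delay cannot simply be dropped. For $y(t)=ay(t-1)+u(t-2)$, two consecutive thresholds are fixed before either sign is seen, and they divide a line into at most three parts. The count used for Theorem 1(ii) then excludes regulation for $|a|>\sqrt3$, even when $f=0$. We have not determined the optimal rate of a general plant with a longer delay, nor what is lost when $f$ is unknown.
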